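\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Et}{\EE_{\btheta}}
\newcommand{\Pt}{\PP_{\btheta}}

\title{On the Gap Between the Simple and Permutation Invariant
Oracles for a Selected Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weinstein identified the best permutation invariant rule, in problems that
allow selection, as a Bayes rule. For estimating the parameter of the largest
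of $n$ independent observations, he showed that a simple oracle comes within
$O(n^{-(r-1)/r})$ of its risk, where $r$ is a moment exponent. We give a
one-page proof of this bound. Interchanging two variables of integration
replaces the error of the simple oracle by a sum of bounded, centered,
conditionally independent terms, and Hoeffding's inequality finishes the
argument. The proof uses only part of the original assumptions and gives an
explicit constant for every $n$. A short proof of the Bayes characterization
is included.
\end{abstract}

{\small\noindent\textit{Keywords:} Compound decision, Permutation invariance,
Oracle rules, Selective inference}

\section{Introduction}\label{sec:intro}

Suppose that data $\bY=(Y_1,\dots,Y_n)$ are governed by a fixed vector
$\btheta=(\theta_1,\dots,\theta_n)$, and that a rule $\delta$ is judged by its
risk $R(\btheta,\delta)$. Minimizing this risk over all rules is
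uninformative, since the minimizer can just report the truth. A useful
benchmark appears once the rule is required to ignore the labels $1,\dots,n$.
The best such rule is the \emph{oracle permutation invariant} (PI) rule. Its
formula involves sums over $n!$ permutations, so one would like to replace it
by the \emph{oracle simple} rule, which looks at one observation at a time.
This note is about the cost of that replacement.

\subsection{Compound decision problems}

The question goes back to the compound problems of \citet{R51}, where the
observations are independent and the loss is summed over all coordinates.
\citet{HR55} showed in a two-point problem that the total risks of the two
oracles differ by $o(n)$. For squared loss, \citet[GR09 henceforth]{GR09}
obtained $O(1)$. More recently, \citet{HNW24} proved an $O(\sqrt n)$ bound for
bounded losses, \citet{HNSW25} compared the two oracles in distribution
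estimation, and \citet{LH26} treated Gaussian and Poisson models whose
parameters may spread out with $n$.

These results concern the total loss. If only one coordinate is estimated, and
the data decide which, an $O(1)$ bound on the total does not force the gap to
vanish. \citet[W21 henceforth]{W21} extended the theory to such
\emph{selective} problems in two theorems. Theorem~1 of W21 identifies the
oracle PI rule as a Bayes rule, by a classical invariance argument. Theorem~2
carries the technical work, and is the result proved in the appendix of W21.
It bounds the gap by $O(n^{-(r-1)/r})$ when the target is the parameter of the
largest observation.

The only earlier proof of Theorem~2 that we know is that one, which adapts
GR09. It conditions on the maximum, thereby truncating all the other
densities, and expresses the difference of the oracles through likelihood
ratios of permutation mixtures. A comparison-of-experiments lemma reduces each
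ratio to the reciprocal of a sum of independent terms. A binomial
large-deviation estimate controls the reciprocal, and the truncation factors
are removed by H\"older's inequality under an additional assumption.

\subsection{Contributions}

Our contribution is a simpler proof of Theorem~2 of W21, with the same rate
and weaker assumptions. The key fact is an exact identity. When integrated
against any symmetric function of the data, the error of the simple oracle at
the selected index $I^*$ can be replaced by $Z_{I^*}$, where each $Z_j$ is,
given $Y_j$, a sum of small independent centered terms. Completing a square
then bounds the gap by $\Et\max_jZ_j^2$. We never condition on the selection
event, so no truncated densities arise. The identity is linear, so there is no
reciprocal to control. The only outside tool is Hoeffding's inequality.

The ingredients have precedents. Averaging over transpositions with posterior
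weights, to produce a conditionally independent sum, is the idea of GR09.
Cancellation of an antisymmetric function under an exchange underlies the
method of \citet{S86}, and was applied to mean-field equations by \citet{C07}.
Our bounded substitute for a likelihood ratio is a normalized acceptance
probability of the kind used by \citet{M53}. Bounding a selected term by a sum
of $r$th powers is also how the exponent arises in W21. Our comparison with
the three recent papers above is limited to their stated results, and we claim
no priority for the argument in the compound case.

For completeness we also prove Theorem~1 of W21, with a qualification that is
needed when the Bayes rule is not unique. That argument is standard
\citep[see][Ch.~6]{B85}, and we do not claim it as new.

\subsection{Organization}

Section~\ref{sec:pi} fixes the framework, and Section~\ref{sec:oracle}
identifies the oracle PI rule. Section~\ref{sec:equiv} states the bound on the
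gap and checks that it contains the theorem of W21. Section~\ref{sec:disc} is
a brief discussion. The new proof is given in full in the Appendix. Our two
theorems are numbered as in W21.

\section{Permutation invariant problems}\label{sec:pi}

Let $\bY\sim f(\cdot;\btheta)$ with $\btheta\in\bTheta$. The loss
$L(\by,\btheta,a)\ge0$ may depend on the data, which is how W21 accommodates
selection. A second function $K(\by,\btheta,a)\geq 0$ encodes a validity
requirement. Put
$$
R(\btheta,\delta)=\Et L(\bY,\btheta,\delta(\bY)),\qquad
Q(\btheta,\delta)=\Et K(\bY,\btheta,\delta(\bY)),
$$
and call $\delta$ \emph{feasible} if $Q(\btheta',\delta)\le\alpha$ for all
$\btheta'$ in a given set $\bar\bTheta\subseteq\bTheta$. For $\tau\in S_n$
write $\by_\tau=(y_{\tau(1)},\dots,y_{\tau(n)})$.

\begin{definition}
The problem is \emph{permutation invariant} if:
\begin{enumerate}[label=(\roman*)]
\item $\bTheta$ and $\bar\bTheta$ are closed under permutations, and
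$\bY\sim f(\cdot;\btheta)$ implies $\bY_\tau\sim f(\cdot;\btheta_\tau)$;
\item $S_n$ acts on pairs by measurable maps
$(\by,a)\mapsto(\by_\tau,\tilde\tau(a,\by))$ such that
$L(\by_\tau,\btheta_\tau,\tilde\tau(a,\by))=L(\by,\btheta,a)$, and likewise
for $K$.
\end{enumerate}
\end{definition}

In W21, $\tilde\tau(a,\by)$ is taken to be the unique action that preserves
the loss, and the group law follows from uniqueness. The group also acts on
rules, by $\delta^\tau(\by_\tau):=\tilde\tau(\delta(\by),\by)$. For randomized
rules this is read as an equality of distributions. By (i) and (ii),
\begin{equation}\label{eq:relabel}
R(\btheta_\tau,\delta^\tau)
=\Et L\big(\bY_\tau,\btheta_\tau,\tilde\tau(\delta(\bY),\bY)\big)
=R(\btheta,\delta),
\end{equation}
and the same holds for $Q$. A rule is PI if $\delta^\tau=\delta$ for all
$\tau$. An oracle PI rule $\delta^*_{PI}$ minimizes $R(\btheta,\cdot)$ over
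the set $\calD_0^{PI}$ of feasible PI rules.

\section{The form of the oracle PI rule}\label{sec:oracle}

Let $\bar R(\btheta,\delta)=\frac1{n!}\sum_{\tau}R(\btheta_\tau,\delta)$ be
the Bayes risk under the uniform prior on the permutations of $\btheta$, and
define $\bar Q$ in the same way. Consider the Bayes problem
\begin{equation}\label{eq:bayes}
\text{minimize }\ \bar R(\btheta,\delta)\quad\text{subject to}\quad
\bar Q(\btheta',\delta)\le\alpha\ \text{ for all }\btheta'\in\bar\bTheta ,
\end{equation}
in which $\delta$ is not required to be PI.

\begin{theorem}\label{thm:bayes}
In a PI problem, every PI solution of \eqref{eq:bayes} is an oracle PI rule,
and its risk at $\btheta$ is the value of \eqref{eq:bayes}. If the solution is
unique, it is PI. If randomized rules are allowed and a solution exists, then
a PI solution exists.
\end{theorem}

\begin{proof}
By \eqref{eq:relabel}, a PI rule has $\bar R=R$ and $\bar Q=Q$. Restricted to
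PI rules, \eqref{eq:bayes} is therefore the problem that defines the oracle,
which proves the first claim. Again by \eqref{eq:relabel}, $\delta$ and
$\delta^\tau$ always have the same $\bar R$ and $\bar Q$. So if $\delta$ is a
solution, every $\delta^\tau$ is one too. A unique solution is thus PI. With
randomization, the uniform mixture of the $\delta^\tau$ is a PI solution.
\end{proof}

W21 does not state the condition of uniqueness or randomization, but some such
condition is necessary. Take two independent Bernoulli observations,
$\btheta=(1/3,2/3)$, actions $a\in\{1/3,2/3\}^2$, loss
$\mathbf 1(a\ne\btheta)$, and no constraint. The value of \eqref{eq:bayes} is
$1/3$. A nonrandomized PI rule must report $a_1=a_2$ when $Y_1=Y_2$, so its
risk is at least $4/9$. This difficulty does not arise in the next section.

\section{Asymptotic equivalence}\label{sec:equiv}

From now on the $Y_j$ are independent and real valued, with densities
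$f_j=f(\cdot;\theta_j)$ relative to a $\sigma$-finite measure $\nu$. Let
$Y^*=\max_jY_j$, and let $I^*$ be the index that attains it, with any ties
broken uniformly at random. The risk of a real-valued estimator is
$$
R_n(\btheta,\delta)=\Et\big(\delta(\bY)-\theta_{I^*}\big)^2,
$$
and the PI estimators are the symmetric functions of $\bY$. Let
$(\tilde\btheta,\tilde\bY)=(\btheta_\tau,\bY_\tau)$ for an independent uniform
permutation $\tau$, and define $\tilde Y^*$ and $\tilde I^*$ from $\tilde\bY$.
The posterior mean
$$
\delta^*_{PI}(\by)=\EE\big(\tilde\theta_{\tilde I^*}\mid\tilde\bY=\by\big)
$$
is symmetric, so by Theorem~\ref{thm:bayes} it is the oracle PI rule.

The oracle simple rule is the Bayes rule for the i.i.d.\ prior with the same
marginals. With $y^*=\max_jy_j$, it is
$$
\delta^*_S(\by)=t(y^*),\qquad t(y)=\sum_k\theta_kp_k(y),\qquad
p_k(y)=\frac{f_k(y)}{\sum_lf_l(y)},
$$
where we set $p_k(y)=1/n$ if the denominator vanishes. W21 also writes the
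simple oracle as
$\delta^*_{\max}(\by)=\EE(\tilde\theta_{\tilde I^*}\mid\tilde Y^*=y^*)$, which
need not equal $t(y^*)$. All three rules are symmetric, so their risks equal
their Bayes risks. Since conditional expectations minimize mean squared error,
\begin{equation}\label{eq:sandwich}
R_n(\btheta,\delta^*_{PI})\le R_n(\btheta,\delta^*_{\max})
\le R_n(\btheta,\delta^*_S).
\end{equation}
A bound for $\delta^*_S$ therefore covers both versions.

Write $V_j=\sum_kp_k(Y_j)^2$. We assume that, for some $C,M,\kappa>0$ and
$r>1$, and for all $j,k\le n$:
\begin{enumerate}[label={(\bfseries B\arabic*)},leftmargin=4em]
\item $|\theta_j|\le C$ and $\int\min(f_j,f_k)\,d\nu\ge\kappa$;
\item $\Et V_j^r\le(M/n)^r$.
\end{enumerate}

For comparison, put $m_j=n\min_kp_k(Y_j)$ and let $F_k$ be the distribution
function of $Y_k$. The assumptions of W21 are, for some $C,\gamma>0$ and
$r>1$:
\begin{enumerate}[label={(\bfseries A\arabic*)},leftmargin=4em]
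\item $|\theta_j|<C$, \ $\Et(f_k(Y_j)/f_j(Y_j))^2<C$, \ and
$\Pt(f_k(Y_j)>\gamma f_j(Y_j))\ge1/2$;
\item $\Et(\sum_kp_k(Y_j)^r)^2<C/n^r$, \ $\Et m_j^{-r}<C$, \ and
$\Et(V_j/m_j)^r<C/n^r$;
\item for each fixed $q$, $\Et(\min_kF_k(Y^*))^{-q}$ is bounded for large $n$.
\end{enumerate}
The first and last parts of (A1) give (B1) with $\kappa=\min(\gamma,1)/2$, by
integrating over $\{f_k>\gamma f_j\}$. The last part of (A2) gives (B2) with
$M=C^{1/r}$, because $m_j\le1$. We do not need the remaining conditions.

\begin{theorem}\label{thm:gap}
Under (B1) and (B2), for every $n$,
$$
0\le R_n(\btheta,\delta^*_S)-R_n(\btheta,\delta^*_{PI})
\le\frac{4rC^2M}{\kappa^2}\;n^{-(r-1)/r},
$$
and the same holds with $\delta^*_{\max}$ in place of $\delta^*_S$. In
particular, under (A1)--(A3) both gaps are $O(n^{-(r-1)/r})$.
\end{theorem}

For example, let $Y_j\sim\mathcal N(\theta_j,1)$ with $|\theta_j|\le A$. Then
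(B1) holds with $C=A$ and $\kappa=2\Phi(-A)$. Also
$f_k(y)/f_l(y)\le e^{2A|y|+A^2/2}$, so
$$
nV_j\le n\max_kp_k(Y_j)\le e^{2A|Y_j|+A^2/2}.
$$
Since $\Et e^{u|Y_j|}\le2e^{u^2/2+Au}$ for $u\ge0$, condition (B2) holds for
every $r>1$ with $M=2e^{2A^2r+5A^2/2}$. The choice $r=1+\sqrt{\log n}$ gives
the corollary of W21 in a slightly sharper form.

\begin{corollary}
For independent $Y_j\sim\mathcal N(\theta_j,1)$ with $|\theta_j|\le A$, the
gap is at most $n^{-1}\exp\{O_A(\sqrt{\log n})\}$. In particular, it is
$O(n^{-\beta})$ for every $\beta<1$.
\end{corollary}

\section{Discussion}\label{sec:disc}

The proof uses only two facts about $\delta^*_{PI}$: it is symmetric and it is
bounded. It also makes no essential use of the order on the sample space. As
the remark after the proof explains, the same bound holds for any PI way of
selecting one coordinate, such as taking the observation of a given rank. This
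is why (A3), which concerns the law of the maximum, can be dropped.
Independence and squared loss are both used, and we make no claim beyond them.
Nor do we claim that the exponent $(r-1)/r$ is optimal.

\appendix
\section{Proofs}

We use the following form of \citet[Theorem~2]{H63}. If $X_1,\dots,X_m$ are
independent and centered, and $X_k$ lies in an interval of length $\ell_k$,
then $\PP(|\sum_kX_k|>u)\le2\exp(-2u^2/\sum_k\ell_k^2)$ for all $u>0$.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By \eqref{eq:sandwich}, only the upper bound for $\delta^*_S$ needs proof. For
$j\ne k$ define
$$
h_{jk}=\frac{\min(f_j,f_k)}{\int\min(f_j,f_k)\,d\nu},\qquad
W_{jk}=\frac{h_{jk}(Y_k)}{f_k(Y_k)}.
$$
Then $h_{jk}=h_{kj}$ is a density that vanishes wherever $f_k$ does, so
$\Et W_{jk}=1$. By (B1), $0\le W_{jk}\le1/\kappa$. We compare the two sums
\begin{align*}
\theta_j-t(Y_j)&=\sum_{k\ne j}(\theta_j-\theta_k)\,p_k(Y_j),\\
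Z_j&:=\sum_{k\ne j}(\theta_j-\theta_k)\,p_k(Y_j)\,(1-W_{jk}).
\end{align*}

\emph{Step 1: interchange two variables.}
Let $g$ be a bounded symmetric function, and let $s_j(\by)$ be the probability
that $j$ is selected from the data $\by$, namely
$s_j(\by)=\mathbf 1(y_j=y^*)/\#\{l:y_l=y^*\}$. For $j\neq k$ put
\begin{align*}
a_{jk}&:=\Et\big[g(\bY)\,\mathbf 1(I^*=j)\,p_k(Y_j)\,W_{jk}\big]\\
&\phantom{:}=\int g(\by)\,s_j(\by)\,(f_jp_k)(y_j)\,h_{jk}(y_k)
\prod_{l\ne j,k}f_l(y_l)\;d\nu^n(\by).
\end{align*}
Interchanging $y_j$ and $y_k$ leaves $g$ unchanged and turns $s_j$ into $s_k$.
Since $f_jp_k=f_kp_j$ and $h_{jk}=h_{kj}$, this shows that $a_{jk}=a_{kj}$.
Hence
\begin{equation}\label{eq:identity}
\Et\big[g(\bY)\,\big(\theta_{I^*}-t(Y^*)-Z_{I^*}\big)\big]
=\sum_j\sum_{k\ne j}(\theta_j-\theta_k)\,a_{jk}=0 .
\end{equation}

\emph{Step 2: complete the square.}
Take $g=\delta^*_{PI}-\delta^*_S$, which is symmetric and bounded by $2C$. By
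\eqref{eq:identity}, the inequality $2gz-g^2\le z^2$, and Jensen's inequality,
\begin{equation}\label{eq:square}
\begin{aligned}
R_n(\btheta,\delta^*_S)-R_n(\btheta,\delta^*_{PI})
&=\Et\big[2g(\bY)\big(\theta_{I^*}-t(Y^*)\big)-g(\bY)^2\big]\\
&=\Et\big[2g(\bY)Z_{I^*}-g(\bY)^2\big]\\
&\le\Et\max_jZ_j^2\;\le\;\Big(\sum_j\Et|Z_j|^{2r}\Big)^{1/r}.
\end{aligned}
\end{equation}

\emph{Step 3: apply Hoeffding's inequality.}
Fix $j$ and condition on $Y_j$ alone. The $k$th term of $Z_j$ is then a
function of $Y_k$, has mean zero, and lies in an interval of length
$2Cp_k(Y_j)/\kappa$. With $b=2C^2/\kappa^2$, Hoeffding's inequality gives
$\Pt(Z_j^2>v\mid Y_j)\le2e^{-v/(bV_j)}$. Therefore, by (B2),
$$
\Et|Z_j|^{2r}\le\Et\int_0^\infty2rv^{r-1}e^{-v/(bV_j)}\,dv
=2\,\Gamma(r+1)\,b^r\,\Et V_j^r\le\Big(\frac{2rbM}{n}\Big)^r,
$$
where we used $2\,\Gamma(r+1)\le(2r)^r$ for $r\ge1$. Substituting in
\eqref{eq:square} bounds the gap by $2rbM\,n^{1/r-1}$, as claimed.
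\end{proof}

\begin{remark}
Let $s_j(\by)\geq0$ be any bounded selection weights with
$s(\by_\tau)=s(\by)_\tau$, and take the loss
$\sum_js_j(\by)(a_j-\theta_j)^2$. Let $\delta$ be a bounded estimator with
$\delta(\by_\tau)=\delta(\by)_\tau$. Step~1 applies with
$s_j(\by)(\delta_j(\by)-t(y_j))$ in place of $g(\by)s_j(\by)$, because the
interchange carries this factor to its counterpart for $k$. Completing the
square in each coordinate shows that $\delta$ improves on the simple rule
$(t(Y_j))_{j\le n}$ by at most $\Et\sum_js_j(\bY)Z_j^2$. If $\sum_js_j=1$,
this gives the bound of Theorem~\ref{thm:gap} again. If $s_j\equiv1$, adding
conditional variances gives the bound $(C/\kappa)^2\sum_j\Et V_j$, which
recovers the $O(1)$ risk bound of GR09, Theorem~5.1.
\end{remark}

\end{document}
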